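\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[lined,boxed,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}

\title{The Smallest Restricted Perturbation Error\\ of a Matrix with Given Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the restricted perturbation error $\rho(E,k)$ of a symmetric $p\times p$ matrix can be when its eigenvalues are given and its eigenvectors are arbitrary. We work in the regime where $p/k\to\infty$ and $k$ exceeds a fixed power of $\log(p/k)$. For every spectrum without dominant outliers, we determine the minimum up to a factor $1+o(1)$ and show that a uniformly random eigenbasis attains it. With no assumption on the spectrum, we prove $\rho(E,k)\ge(2-o(1))\sigma\sqrt{k\log(p/k)}$, where $\sigma$ is the root mean square off-diagonal entry. The constant $2$ is optimal, even for sign matrices. The proofs rest on a randomized construction of sparse vectors, which we call \emph{sequential tilting}.
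\end{abstract}

\section{Introduction}

For a symmetric $p\times p$ matrix $E$, let $\lmax(E,k)$ and $\lmin(E,k)$ be the maximum and minimum of $x^\top Ex$ over unit vectors with at most $k$ non-zero entries. The \emph{restricted perturbation error} is
\begin{equation}
\rho(E,k)=\max\{|\lmax(E,k)|,|\lmin(E,k)|\}.
\end{equation}
\citet{YZ} showed that their truncated power method, suitably initialized, recovers a sparse dominant eigenvector of $\bar A$ from $\bar A+E$ with an error governed by this quantity. The result is useful because a dense random $E$ has $\rho(E,k)$ far below its spectral norm. This raises an extremal question. Can noise with the same eigenvalues, or just the same total energy, have a smaller restricted perturbation error if its eigenvectors are designed instead of random?

The Gaussian case is well understood. For a Wigner matrix with off-diagonal variance $\sigma^2$, one has $\lmax(E,k)\sim2\sigma\sqrt{k\log(p/k)}$. This was proved by \citet{CJL} for slowly growing $k$ and by \citet{DJPY} whenever $k\to\infty$ and $k=o(p)$. Both lower bounds use the second moment method, which needs $E$ to be random.

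Less is known for arbitrary matrices. Backward elimination gives $\lmax(E,k)\ge(k/p)\lmax(E)$ for $E\succeq0$ \citep{MWA}. The hyperbolic relaxation of \citet{BDSS} bounds $\lmax(E,k)$ below by the largest root of the $(p-k)$-th derivative of the characteristic polynomial. These bounds come from averaging over supports, whereas the logarithm above comes from exceptional supports. \citet{SB} give converse bounds for Gram matrices. For sign matrices, the discrepancy theorem of \citet{ES} yields the right order, with constant $0.004$ in place of $2$ \citep[see][Lemma~7]{KPPR}. We know of no published bound for general symmetric matrices with the sharp constant.

This paper shows that design does not help to first order. Our main result says that, up to a small error, $k$-sparse vectors do as well on every quadratic form as any Gaussian vector with moderate covariance whose relative entropy to the standard Gaussian is at most $k\log(p/k)$. A union bound shows that in a random basis they do no better. This determines the smallest restricted perturbation error for a given spectrum without dominant outliers, and for a given Frobenius norm with no condition on the matrix.

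\subsection{Notation}
Throughout the paper,
\[
L=\log(p/k),\qquad \theta=L^{-1/4},\qquad \varphi(g)=g-\log(1+g).
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. For $S\succ0$, let
\[
D(S)=\tfrac12\Tr\varphi(S-I)=\tfrac12(\Tr S-p-\log\det S),
\]
which is the relative entropy of $N(0,S)$ with respect to $N(0,I)$. If $\Tr E=0$, then $\lmin(E,k)\le0\le\lmax(E,k)$. A \emph{kernel} on a finite set $\Omega$ is a function $B:\Omega\times\Omega\to\mathbb R$. An argument replaced by a probability vector is averaged, as in $B(\nu,i)=\sum_j\nu(j)B(j,i)$.

\subsection{Paper Organization}
Section~\ref{sect:method} presents sequential tilting. Section~\ref{sect:analysis} states the results for a given spectrum. Section~\ref{sect:applications} applies them to noise of a given size and to graphs, and Section~\ref{sect:conclusion} lists what remains open. The theorems are proved in the appendices.

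\section{Sequential Tilting Method}\label{sect:method}

We build a sparse vector by drawing $k$ signed coordinates $J_1,\dots,J_k$ in turn. Each future draw $t$ carries a distribution $\mu_t$. After $J_r$ is drawn, every later $\mu_t$ is tilted slightly towards the coordinates that interact well with $J_r$. Two precautions make this work for an arbitrary matrix. First, the tilt is centered, so that each $\mu_t$ is a martingale. Second, an atom that becomes too heavy is frozen, so that $\mu_t$ stays spread over many more than $k$ points.

\begin{definition}
Given a kernel $B$, probability vectors $\nu,\mu$ and a set $U$, let $\mu_U$ be $\mu$ conditioned on $U$, and define
\[
[\mathrm{Center}(B;\nu,\mu,U)](j,i)=1_U(i)\,\big[B(j,i)-B(\nu,i)-B(j,\mu_U)+B(\nu,\mu_U)\big].
\]
This kernel is taken to be zero if $\mu(U)=0$.
\end{definition}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\SetKwInOut{Parameters}{Parameters}
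\Input{probability vectors $\pi_1,\dots,\pi_k$ and kernels $B_{st}$ ($s<t$) on $\Omega$}
\Output{$J_1,\dots,J_k\in\Omega$}
\Parameters{$\zeta\in(0,1/64]$, \ $\eta=k^{-1/2}$, \ $K=k/\zeta^2$}
Let $\bar B_{st}$ be $B_{st}$ with its entries of modulus above $\sqrt{\zeta k}$ set to zero.

Let $\mu_t^0=\pi_t$ for all $t$.

\For{$r=1,\dots,k$}{
Draw $J_r$ from $\nu_r=\mu_r^{r-1}$.

\For{$t=r+1,\dots,k$}{
Let $U_{rt}=\{i:\mu_t^{r-1}(i)\le1/(2K)\}$.

Compute $Y_{rt}=\mathrm{Center}(\bar B_{rt};\nu_r,\mu_t^{r-1},U_{rt})$.

Set $\mu_t^r(i)=\mu_t^{r-1}(i)\,\big(1+\eta Y_{rt}(J_r,i)\big)$.
}}
\caption{Sequential Tilting}\label{alg:tilt}
\end{algorithm}

The kernel $Y_{rt}$ has mean zero in each argument, and $|\eta Y_{rt}|\le4\sqrt\zeta\le1/2$. Hence $\mu_t^r$ is a probability vector and a martingale in $r$. It follows that $\mu_t^r$ is the conditional law of $J_t$ given $J_1,\dots,J_r$, and that $J_t$ has law $\pi_t$. A point outside $U_{rt}$ is \emph{frozen}: its mass never changes again. If the atoms of $\pi_t$ are at most $1/(2K)$, those of $\mu_t^r$ stay at most $1/K$.

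\begin{remark}
In our application, $\log(\mu_t^r/\pi_t)$ is to first order a weighted sum of columns of matrices derived from $E$, indexed by the earlier draws. Each draw is thus a randomized relative of a truncated power step, with the cardinality growing by one. Several ingredients are borrowed. Incremental selection in Gaussian matrices is analyzed by \citet{GL} and \citet{BGG}. Martingales of linearly tilted measures underlie the stochastic localization of \citet{Eldan}. We weight the draws unequally so that each uses the same entropy, as in the power allocation of \citet{JB}, and we choose $\pi_t$ by leverage scores \citep{DMM}.
\end{remark}

\section{Restricted Perturbation Analysis}\label{sect:analysis}

Adding $cI$ to $E$ shifts both sparse eigenvalues by $c$, so we begin with traceless matrices. The following is our main result. It makes no assumption on the eigenvectors or eigenvalues of $E$.

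\begin{theorem}\label{thm:main}
For every $b\ge1$ there is a constant $C$ such that the following holds when $L\ge C$ and $k\ge L^C$. Let $E$ be symmetric with $\Tr E=0$, and let $0\prec S\preceq L^bI$ satisfy $D(S)\le kL$. Then
\[
\lmax(E,k)\ \ge\ (1-6\theta)\,\frac{\Tr(ES)}{p}-L^{-b}\rho(E,k).
\]
\end{theorem}

For traceless $E\ne0$, the function $\tau\mapsto D((I-\tau E)^{-1})$ increases from $0$ to $\infty$ on $[0,1/\lmax(E))$. Let $\tau$ be the point where it equals $kL$, and set
\begin{equation}\label{eq:h}
S_E=(I-\tau E)^{-1},\qquad h(E,k)=\Tr(ES_E)/p .
\end{equation}
The number $h(E,k)$ depends only on the eigenvalues of $E$. The next result is a Chernoff bound combined with a net argument; see \citet{GM} for the underlying spherical integral.

\begin{theorem}\label{thm:haar}
Let $L$ exceed an absolute constant, let $E\neq0$ be symmetric and traceless, and let $F=OEO^\top$ with $O$ a uniformly random orthogonal matrix. With probability at least $1-2e^{-\theta kL/2}$, for both signs,
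\[
\lmax(\pm F,k)\le(1+\theta)\,h(\pm E,k)+L^{-1}\rho(F,k).
\]
\end{theorem}

The two bounds meet when $S_E$ is admissible in Theorem~\ref{thm:main}. This is what we mean by the absence of dominant outliers.

\begin{assumption}\label{assump:outlier}
The matrix $E=cI+E_0$, with $\Tr E_0=0$ and $E_0\ne0$, satisfies $S_{E_0}\preceq L^bI$ and $S_{-E_0}\preceq L^bI$.
\end{assumption}

\begin{corollary}\label{cor:spectrum}
Let $b,k,L$ be as in Theorem~\ref{thm:main}, suppose that Assumption~\ref{assump:outlier} holds, and put $\rho_*=\max\{h(E_0,k)+c,\ h(-E_0,k)-c\}$. Then
\[
\min_{O^\top O=I}\rho(OEO^\top,k)=\big(1+O(L^{-1/4})\big)\,\rho_*,
\]
and a uniformly random $O$ attains this value with high probability.
\end{corollary}
\begin{proof}
We have $\rho(E,k)=\max\{\lmax(E_0,k)+c,\lmax(-E_0,k)-c\}$, and likewise after conjugation. Apply Theorem~\ref{thm:main} to $\pm E_0$ with $S=S_{\pm E_0}$, and then Theorem~\ref{thm:haar}. All errors are relative ones, because $\rho(E_0,k)\le2\rho(E,k)$ and $0\le h(\pm E_0,k)\le2\rho_*$.
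\end{proof}

\begin{remark}
Assumption~\ref{assump:outlier} holds with $b=2$ and large $L$ in each of two situations. The first is that both extreme eigenvalues have multiplicity at least $k$, since then $\varphi(\|S_{\pm E_0}\|-1)\le2L$. The second is that $\|E_0\|_F^2\ge36kL\|E_0\|^2$. Indeed $\varphi(u/(1-u))\ge2u^2/9$ for $|u|\le1/2$, which forces $\tau\|E_0\|\le1/2$ and $S_{\pm E_0}\preceq2I$.
\end{remark}

As an illustration, let $E$ have eigenvalues $1$ and $-1$, each with multiplicity $m\ge k$, and all other eigenvalues zero. Then
\begin{equation}\label{eq:example}
\rho_*=\frac mp\cdot\frac{2\tau}{1-\tau^2},\qquad\text{where}\qquad
\frac{\tau^2}{1-\tau^2}+\frac12\log(1-\tau^2)=\frac{kL}{m}.
\end{equation}
Thus $\rho_*$ passes from about $2kL/p$ when $m\ll kL$ to about $\sqrt{8mkL}/p$ when $m\gg kL$.

\begin{remark}
Some upper bound on $S$ is necessary. Let $u$ be the constant unit vector and $E=uu^\top-I/p$, so that $\rho(E,k)=(k-1)/p$. The matrix $S=I+2kL\,uu^\top$ has $D(S)\le kL$, yet $\Tr(ES)/p\sim2kL/p$.
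\end{remark}

\begin{remark}
The last term in Theorem~\ref{thm:main} cannot be dropped either. Let $n$ be a large fixed even multiple of $k$. By Theorem~\ref{thm:haar} and \eqref{eq:example}, there is a traceless symmetric orthogonal $n\times n$ matrix $W$ with $\rho(W,k)\le1/2$. Let $p=nm$, let $\mathbf J$ be the $m\times m$ all-ones matrix, and take $E=I-(I-2W)\otimes\mathbf J$. The block sums of a $k$-sparse vector form a $k$-sparse vector, so $\lmax(E,k)\le1$. However, $S=I+0.9\,W\otimes\mathbf J/m$ has $D(S)=O(k)$ and $\Tr(ES)/p=1.8$. So one sparse eigenvalue can be made much smaller than in a random basis, but Theorem~\ref{thm:main} shows that the other must then be very large in modulus.
\end{remark}

\section{Applications}\label{sect:applications}

We now remove all assumptions on the spectrum and fix only the size of the entries.

\subsection{Noise of a Given Size}

\begin{theorem}\label{thm:frob}
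There is an absolute constant $C$ such that the following holds when $L\ge C$ and $k\ge L^C$. For every symmetric $E$, with $\sigma=p^{-1}\|E-p^{-1}\Tr(E)I\|_F$,
\[
2\rho(E,k)\ \ge\ \lmax(E,k)-\lmin(E,k)\ \ge\ \big(4-25L^{-1/4}\big)\,\sigma\sqrt{k\log(p/k)} .
\]
\end{theorem}

Note that $\sigma^2\ge p^{-2}\sum_{i\ne j}[E]_{ij}^2$. The value found for Gaussian Wigner matrices by \citet{DJPY} is therefore a lower bound on $\rho(E,k)$ for all symmetric matrices with the same off-diagonal energy. The range of $k$ includes $k=p^\alpha$ for every $\alpha\in(0,1)$, and $k=\alpha p$ for small $\alpha$.

The recovery theorem of \citet{YZ} assumes $\rho(E,s)\le\Delta\lambda/2$, where $\Delta\lambda$ is the eigengap and $s$ is comparable to the working cardinality. For $s$ in the range above, this hypothesis forces
\[
\Delta\lambda\ge(4-o(1))\,\sigma\sqrt{s\log(p/s)}
\]
whatever the structure of the noise. Gaussian Wigner noise meets the hypothesis at this same threshold, so it is the most favorable case. This is a limit on the hypothesis, and we do not claim that the algorithm must fail below it.

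\subsection{Induced $k$-Subgraphs}

The Seidel matrix of a graph has zero diagonal, entries $-1$ on edges and entries $+1$ on non-edges. Theorem~\ref{thm:frob} gives a Ramsey-type statement in which the random graph is optimal, including the constant.

\begin{corollary}\label{cor:graph}
Let $p/k\to\infty$ and $k\ge L^C$. Every graph on $p$ vertices has an induced subgraph on $k$ vertices whose Seidel matrix has spectral norm at least $(2-o(1))\sqrt{k\log(p/k)}$. In almost every graph, none has norm above $(2+o(1))\sqrt{k\log(p/k)}$.
\end{corollary}

The norm in question is at most $k-1$, so $k$ must be at least of order $L$ for such a bound to hold. Unequal weights are essential to our argument. With equal weights, as in the densest $k$-subgraph problem, online selection loses a constant factor even on Gaussian matrices \citep{BGG}.

\section{Conclusion and Future Work}\label{sect:conclusion}

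A random eigenbasis asymptotically minimizes the restricted perturbation error for every spectrum without dominant outliers, and Wigner noise minimizes it for a given Frobenius norm. Three cases remain open. We have not optimized $C$, and we do not know whether Theorem~\ref{thm:frob} holds as soon as $k/L\to\infty$. We have not determined the minimum when $k/p$ is a fixed constant. Finally, the rank-one example shows that spectra with dominant outliers need a different formula.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We start with some elementary consequences of a bound on $\rho(X,k)$.

\begin{lemma}\label{lem:norm}
Let $X$ be a symmetric $p\times p$ matrix, $2\le k\le p$ and $\rho=\rho(X,k)$. Every submatrix of $X$ with at most $k$ rows and $k$ columns has norm at most $3\rho$. Moreover,
\[
\|X\|\le6(p/k)\rho,\qquad \|X\|_F^2/p\le\rho(X^2,k)\le18(p/k)\rho^2 .
\]
\end{lemma}
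\begin{proof}
Split the rows and the columns of the submatrix into three groups of size at most $\lfloor k/2\rfloor$. Each of the nine blocks lies in a principal submatrix of size at most $k$, which gives the first claim. Next split $\{1,\dots,p\}$ into at most $2p/k$ groups of size at most $k$. This bounds $\|X\|$, and gives $\|Xx\|^2\le(2p/k)(3\rho)^2$ for every $k$-sparse unit vector $x$. Finally, each diagonal entry of $X^2$ is at most $\rho(X^2,k)$.
\end{proof}

The next three lemmas analyze Algorithm~\ref{alg:tilt}. Call a kernel \emph{$M$-bounded} if all its submatrices with at most $k$ rows and $k$ columns have norm at most $M\sqrt k$.

\begin{assumption}\label{assump:alg}
The numbers $M\ge2$ and $\ell>0$ satisfy $1/M\le\theta\le1$ and $\max\{\eta,e^{-\theta^2\ell/2}\}\le\zeta\le M^{-8}$. Every atom of every $\pi_t$ is at most $e^{-\ell}/(2K)$. Every $B_{st}$ is $M$-bounded, and for all $t$ and $i$,
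\begin{equation}\label{eq:budget}
\eta^2\sum_{s<t}\sum_j\pi_s(j)B_{st}(j,i)^2\le\frac{2\ell}{(1+\theta)^4}.
\end{equation}
\end{assumption}

This assumption is in force in Lemmas~\ref{lem:tame}--\ref{lem:pair}. In those lemmas, $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le M^{O(1)}Y$ with an absolute exponent.

A probability vector is \emph{spread} if its atoms are at most $1/K$. Thus every $\mu_t^r$ is spread. Given spread laws for the two arguments of a kernel $X$, we take the operator norm $\|X\|_\op$, the Hilbert--Schmidt norm $\|X\|_\HS$, and the norms of rows and columns in the corresponding $L^2$ spaces. We call $X$ \emph{tame} if $\|X\|_\op\lesssim\eta$ and $X=X^\flat+X^\sharp$, where $|X^\flat|\lesssim1$ entrywise and all rows and columns of $X^\sharp$ have norm $\lesssim\zeta$. All rows and columns of a tame kernel have norm $\lesssim1$.

\begin{lemma}\label{lem:tame}
(i) The $M$-bounded kernels and the kernels $\bar B_{rt}$ are tame for all spread laws, and $\|B_{rt}-\bar B_{rt}\|_\HS\lesssim\zeta$.

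(ii) The kernel $Y_{rt}$ is tame for $(\nu_r,\mu_t^{r-1})$, and $\|Y_{rt}-\bar B_{rt}1_{U_{rt}}\|_\HS\lesssim\eta$.

(iii) Let $i_1,\dots,i_4$ be independent with spread laws, and let $X_{ab}$ and $X'_{ab}$ denote tame kernels evaluated at $(i_a,i_b)$. Then
\begin{align}
\Ex[X_{12}X'_{12}X_{13}X_{23}]&\lesssim\zeta,\label{eq:a}\\
\Ex[X_{12}X_{13}X_{23}X_{14}X_{24}]&\lesssim\zeta\eta,\label{eq:b}\\
\Ex[X_{12}X_{13}X_{14}X_{23}X_{24}X_{34}]&\lesssim\zeta.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
(i) Let $X$ be $M$-bounded. A probability vector with atoms at most $1/k$ is a mixture of uniform laws on $k$-sets. For two such uniform laws, $\|X\|_\op\le M\sqrt k/k=M\eta$. Averaging the bilinear form and using Jensen's inequality gives the same bound for mixtures.

Let $X^\sharp$ consist of the entries of modulus above $M$. A row or column cannot contain $k$ of them, so their squares sum to at most $M^2k$. Its squared $L^2$ norm is therefore at most $M^2k/K=M^2\zeta^2$.

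Since $\sqrt{\zeta k}\ge\zeta^{-1/2}\ge M$, the entries of $B_{rt}-\bar B_{rt}$ are among those of $B_{rt}^\sharp$, which gives the Hilbert--Schmidt bound. Their moduli sum to at most $M^2k/\sqrt{\zeta k}$ in each row and column. Schur's test then gives $\|B_{rt}-\bar B_{rt}\|_\op\le M^2\zeta^{3/2}\eta$, so $\bar B_{rt}$ is tame.

(ii) As an operator, $Y_{rt}=Q\bar B_{rt}P$. Here $Q$ is the orthogonal projection onto the mean-zero functions in $L^2(\nu_r)$, and $P$ is the one onto the mean-zero functions supported on $U_{rt}$ in $L^2(\mu_t^{r-1})$. Thus $\|Y_{rt}\|_\op\lesssim\eta$. Both $I-Q$ and $1_{U_{rt}}-P$ have rank at most one. Hence $Y_{rt}-\bar B_{rt}1_{U_{rt}}$ has rank at most two, and its Hilbert--Schmidt norm is $\lesssim\eta$.

For the decomposition, center $\bar B_{rt}^\flat$ and $\bar B_{rt}^\sharp$ separately. The first result is bounded by $4M$. Each non-zero row of the second is an orthogonal projection of a row of $\bar B_{rt}^\sharp$ minus an average of such rows, and likewise for columns.

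(iii) The edges in \eqref{eq:a} split into the spanning trees $\{12,13\}$ and $\{12,23\}$. Those in \eqref{eq:c} split into $\{12,23,34\}$ and $\{13,14,24\}$. Apply the Cauchy--Schwarz inequality to the two trees and integrate out leaves. This bounds each expectation by the product, over the kernels, of their largest row or column norms. Consequently, replacing one kernel by its bounded part $X^\flat$ costs $\tilde O(\zeta)$. Do this for every kernel except $X_{13}$. With $i_2$ and $i_4$ fixed, what remains is the bilinear form of $X_{13}$ at two functions bounded by $\tilde O(1)$. This is $\lesssim\eta\le\zeta$.

For \eqref{eq:b}, let $H=\Ex_{i_3}[X_{13}X_{23}]$ and $H'=\Ex_{i_4}[X_{14}X_{24}]$. Then $|H|\lesssim1$ and $\|H\|_\HS\le\|X_{13}\|_\op\|X_{23}\|_\HS\lesssim\eta$, and the same holds for $H'$. Therefore $\Ex[X_{12}^\flat HH']\lesssim\eta^2$ and $\Ex[X_{12}^\sharp HH']\lesssim\|X_{12}^\sharp\|_\HS\|H'\|_\HS\lesssim\zeta\eta$.
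\end{proof}

The next lemma shows that little mass is frozen. The sharp constant enters here.

\begin{lemma}\label{lem:frozen}
For all $r<t$, we have $\Ex\|Y_{rt}-B_{rt}\|_\HS\lesssim\zeta^{1/4}$, where the norm is taken for $(\nu_r,\mu_t^{r-1})$.
\end{lemma}
\begin{proof}
Fix $t$. For $r<t$, define
\[
v_r(i)=\sum_j\nu_r(j)Y_{rt}(j,i)^2,\qquad g_r(\nu,i)=\sum_j\nu(j)B_{rt}^\flat(j,i)^2 .
\]
Lemma~\ref{lem:tame} gives $\|Y_{rt}-B^\flat_{rt}1_{U_{rt}}\|_\HS\lesssim\zeta$, and so
\begin{equation}\label{eq:vg}
\sum_i\mu_t^{r-1}(i)\,\big(v_r(i)-g_r(\nu_r,i)\big)_+\lesssim\zeta .
\end{equation}

We first compare $g_r(\nu_r,i)$ with $g_r(\pi_r,i)$. For $0\le u<r$, put $\Delta_u(i)=g_r(\mu_r^u,i)-g_r(\pi_r,i)$, so that $|\Delta_u|\le M^2$. Then $\Delta_u(i)=\Delta_{u-1}(i)+\eta\,d(J_u,i)$, where
\[
d(j,i)=\sum_l\mu_r^{u-1}(l)\,Y_{ur}(j,l)\,B_{rt}^\flat(l,i)^2 .
\]
For each $i$, the function $d(\cdot,i)$ has mean zero under $\nu_u$, and its norm is at most $M^2\|Y_{ur}\|_\op\lesssim\eta$. Averaging over $J_u$ with $i$ fixed gives
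\[
\Ex_{J_u}\big[(1+\eta Y_{ut})\Delta_u^2\big]
=\Delta_{u-1}^2+2\eta^2\Delta_{u-1}\Ex_{J_u}[Y_{ut}d]+\eta^2\Ex_{J_u}[(1+\eta Y_{ut})d^2]
=\Delta_{u-1}^2+\tilde O(\eta^3).
\]
Multiply by $\mu_t^{u-1}(i)$, and sum over $i$ and the at most $\eta^{-2}$ steps. This yields $\Ex\sum_i\mu_t^{r-1}(i)\Delta_{r-1}(i)^2\lesssim\eta$. Since $\mu_t^{r-1}$ is the conditional law of $J_t$, combining this with \eqref{eq:vg} gives
\[
\Ex\big(v_r(J_t)-g_r(\pi_r,J_t)\big)_+\lesssim\zeta^{1/2}.
\]

Let $V_r=\eta^2\sum_{u\le r}v_u$ and $V_*=2\ell/(1+\theta)^3$. The number $V_*$ exceeds the right side of \eqref{eq:budget} by at least $\theta\ell/8\ge1/8$. Markov's inequality therefore gives
\begin{equation}\label{eq:V}
\Pr\big(V_{t-1}(J_t)>V_*\big)\lesssim\zeta^{1/2}.
\end{equation}

Now put $f_r(i)=\prod_{u\le r}(1+\eta Y_{ut}(J_u,i))$ and $\kappa=\theta(1+\theta)^2/2$. By Taylor's theorem,
\[
(1+y)^{1+\theta}\le1+(1+\theta)y+\kappa y^2\qquad(|y|\le\theta/2).
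\]
This applies to $y=\eta Y_{ut}$ because $4\sqrt\zeta\le\theta/2$. So $f_r(i)^{1+\theta}e^{-\kappa V_r(i)}$ is a supermartingale for each $i$. Summing against $\pi_t$ and using $\mu_t^{t-1}=\pi_tf_{t-1}$, we obtain
\[
\Ex\big[f_{t-1}(J_t)^\theta e^{-\kappa V_{t-1}(J_t)}\big]\le1 .
\]
A frozen point has $f_{t-1}>e^\ell$. Hence the probability that $J_t$ is frozen and $V_{t-1}(J_t)\le V_*$ is at most
\[
e^{-\theta\ell+\kappa V_*}=e^{-\theta^2\ell/(1+\theta)}\le\zeta .
\]
Frozen points stay frozen, so together with \eqref{eq:V} this gives $\Ex\,\mu_t^{r-1}(U_{rt}^c)\lesssim\zeta^{1/2}$. By Lemma~\ref{lem:tame}, $\|Y_{rt}-B_{rt}\|_\HS\lesssim\zeta+\mu_t^{r-1}(U_{rt}^c)^{1/2}$. Jensen's inequality completes the proof.
\end{proof}

We can now describe the joint law of two draws. Let $\Ex_0$ denote expectation under $\pi_1\otimes\cdots\otimes\pi_k$. A kernel with subscript $st$ is evaluated at coordinates $s$ and $t$.

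\begin{lemma}\label{lem:pair}
For $s<t$ and every $M$-bounded kernel $A_{st}$,
\[
\Ex A_{st}(J_s,J_t)=\Ex_0\Big[A_{st}\Big(1+\eta B_{st}+\eta^2\sum_{r<s}B_{rs}B_{rt}\Big)\Big]+\tilde O(\zeta^{1/4}\eta).
\]
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle_u$ denote integration against $\bigotimes_{a>u}\mu_a^u$, so that $\langle\cdot\rangle_0=\Ex_0$. If $F$ depends only on a set $T$ of coordinates larger than $u$, then
\begin{equation}\label{eq:step}
\Ex\big[\langle F\rangle_u\mid J_1,\dots,J_{u-1}\big]=\Big\langle F\prod_{a\in T}(1+\eta Y_{ua})\Big\rangle_{u-1}.
\end{equation}
The terms linear in $Y$ vanish, since $Y_{ua}$ has mean zero in coordinate $u$.

We have $\Ex A_{st}(J_s,J_t)=\Ex\langle A_{st}(1+\eta Y_{st})\rangle_{s-1}$. Applying \eqref{eq:step} to $F=A_{st}$ gives the exact identity
\[
\Ex A_{st}(J_s,J_t)=\Ex_0A_{st}+\eta\,\Ex\langle A_{st}Y_{st}\rangle_{s-1}+\eta^2\sum_{r<s}\Ex\langle A_{st}Y_{rs}Y_{rt}\rangle_{r-1}.
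\]
For arbitrary kernels $Z$, the Cauchy--Schwarz inequality gives
\[
|\langle A_{st}Z_{st}\rangle|\le\|A_{st}\|_\HS\|Z_{st}\|_\HS,\qquad
|\langle A_{st}Z_{rs}Z_{rt}\rangle|\le\|A_{st}\|_\op\|Z_{rs}\|_\HS\|Z_{rt}\|_\HS .
\]
By Lemmas~\ref{lem:tame} and~\ref{lem:frozen}, replacing every $Y$ by $B$ in the identity therefore costs $\tilde O(\zeta^{1/4}\eta)$ in total.

It remains to replace the random measures by the initial ones. For $F=A_{st}B_{st}$, each step \eqref{eq:step} changes the expectation by $\tilde O(\eta^2\zeta)$, by \eqref{eq:a}. Thus
\[
\Ex\langle A_{st}B_{st}\rangle_{s-1}=\Ex_0[A_{st}B_{st}]+\tilde O(\zeta).
\]
For $F=A_{st}B_{rs}B_{rt}$, each step produces three terms of type \eqref{eq:b} with coefficient $\eta^2$ and one of type \eqref{eq:c} with coefficient $\eta^3$. Thus
\[
\Ex\langle A_{st}B_{rs}B_{rt}\rangle_{r-1}=\Ex_0[A_{st}B_{rs}B_{rt}]+\tilde O(\zeta\eta).
\]
Substituting these two estimates proves the lemma.
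\end{proof}

The main lemma chooses the inputs of Algorithm~\ref{alg:tilt} so that the resulting sparse vector imitates the covariance $(I+G)/p$.

\begin{lemma}\label{lem:realize}
For every $a\ge1$ there is a constant $C$ such that the following holds when $L\ge C$ and $k\ge L^C$. Let $G$ be symmetric with
\[
I+G\succeq L^{-a}I,\qquad \rho(G,k)\le L^ak/p,\qquad \Tr\varphi(G)\le2(1-6\theta)kL .
\]
Then every traceless symmetric $E$ satisfies $\lmax(E,k)\ge\Tr(EG)/p-L^{-a}\rho(E,k)$.
\end{lemma}
\begin{proof}
In this proof, $\lesssim$ and $\tilde O$ hide powers of $L$ whose exponents depend only on $a$, and not on the later choice of $\zeta$. We may assume $\rho(E,k)=1$. Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:sizes}
\rho(G^2,k)\lesssim k/p,\qquad \Tr G^2\lesssim k,\qquad \|E\|\lesssim p/k,\qquad |\Tr(EG)|\le\|E\|_F\|G\|_F\lesssim p .
\end{equation}

\emph{Weights.} For $q\in[0,1]$, let
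\[
\Psi(q)=\Tr\varphi(qG)+\theta kLq,\qquad W(q)=qG^2(I+qG)^{-1}=G-G(I+qG)^{-1}.
\]
Then $\Psi$ is convex, $\Psi'(q)=\Tr W(q)+\theta kL>0$, and $\Psi(1)\le2(1-5\theta)kL$. Define $0=q_0<\dots<q_k=1$ by $\Psi(q_t)=t\Psi(1)/k$. Put $x_t=\sqrt{q_t-q_{t-1}}$ and $W_t=W(q_{t-1})$. We have $\sum_tx_t^2=1$, and by convexity
\begin{equation}\label{eq:equal}
x_t^2\,(\Tr W_t+\theta kL)\le\Psi(1)/k\le2(1-5\theta)L .
\end{equation}
In particular $x_t^2\lesssim1/k$. Next let
\[
G_s=G\,(I+q_{s-1}G)^{-1/2}(I+q_sG)^{-1/2}.
\]
Since $x_s^2G_s^2=W(q_s)-W(q_{s-1})$, we have
\begin{equation}\label{eq:telescope}
\sum_{s<t}x_s^2G_s^2=W_t .
\end{equation}

For an eigenvalue $g$ of $G$, the function $(q,q')\mapsto g/\sqrt{(1+qg)(1+q'g)}$ has partial derivatives $\lesssim g^2$ on $[0,1]^2$. Comparing with the point $(0,0)$ shows that $G_s-G$ has eigenvalues $\tilde O(g^2)$. Comparing with $(q_{s-1},q_{s-1})$ shows that $G_s+W_s-G$ has eigenvalues $\tilde O(g^2/k)$. These matrices share an eigenbasis with $G$, so \eqref{eq:sizes} yields
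\begin{equation}\label{eq:Gs}
\rho(G_s,k)\lesssim k/p,\qquad \Tr\big(E(G_s+W_s)\big)/p=\Tr(EG)/p+\tilde O(1/k).
\end{equation}

\emph{Sampling laws and kernels.} Let $\Omega=\{1,\dots,p\}\times\{\pm1\}$, let $e_i$ be the $i$-th coordinate vector, and define
\[
\bar\pi_t(i)=\frac{[W_t]_{ii}+\theta kL/p}{\Tr W_t+\theta kL},\qquad
\pi_t(i,\pm1)=\frac{\bar\pi_t(i)}2,\qquad
y_t(i,\pm1)=\frac{\pm e_i}{\sqrt{p\,\bar\pi_t(i)}} .
\]
Under $\pi_t$, the vector $y_t$ has mean zero and covariance $I/p$. Since $0\le[W_t]_{ii}\le L^a[G^2]_{ii}\lesssim k/p$, both $p\bar\pi_t(i)$ and its reciprocal are $\lesssim1$. Define kernels by
\[
\eta A_{st}(\omega,\omega')=y_s(\omega)^\top Ey_t(\omega'),\qquad
\eta B_{st}(\omega,\omega')=p\,x_sx_t\;y_s(\omega)^\top G_sy_t(\omega').
\]
A matrix whose columns are $y_t(\omega)$, for at most $k$ distinct $\omega$, has norm $\lesssim1$ and at most $k$ non-zero rows. By Lemma~\ref{lem:norm} and \eqref{eq:Gs}, all the $A_{st}$ and $B_{st}$ are therefore $M$-bounded, with $M=L^{a'}$ for some $a'\ge1$ depending only on $a$.

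Take $\ell=(1-\theta)L$ and $\zeta=L^{-a''}$, where $a''\ge8a'$ is fixed below. For $\omega'=(i,\pm1)$, equations \eqref{eq:telescope} and \eqref{eq:equal} give
\[
\eta^2\sum_{s<t}\sum_\omega\pi_s(\omega)B_{st}(\omega,\omega')^2
=\frac{x_t^2[W_t]_{ii}}{\bar\pi_t(i)}\le2(1-5\theta)L\le\frac{2\ell}{(1+\theta)^4}.
\]
The atoms of $\pi_t$ are $\lesssim1/p=e^{-\ell}e^{-\theta L}/k$. Both $e^{-\theta L}$ and $e^{-\theta^2\ell/2}$ decay faster than any power of $L$. Hence Assumption~\ref{assump:alg} holds when $C$ is large in terms of $a$ and $a''$.

\emph{The sparse vector.} Run Algorithm~\ref{alg:tilt}, write $y_t$ for $y_t(J_t)$, and put $z=\sum_tx_ty_t$. This vector is $k$-sparse. For $s<t$, the draws $J_s$ and $J_t$ use the same coordinate with probability at most $2/K$. Since $(\sum_tx_t)^2\le k$, it follows that
\[
\Ex\|z\|^2=1+\tilde O(\zeta^2).
\]
Also $\Ex[y_t^\top Ey_t]=\Tr(E)/p=0$. For $s<t$, apply Lemma~\ref{lem:pair} and evaluate $\Ex_0$ using the means and covariances of the $y$'s:
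\[
\Ex[y_s^\top Ey_t]=\frac{x_sx_t}{p}\Tr\Big(E\Big(G_s+\sum_{r<s}x_r^2G_r^2\Big)\Big)+\tilde O(\zeta^{1/4}/k).
\]
Multiply by $2x_sx_t$ and sum over $s<t$. By \eqref{eq:telescope}, \eqref{eq:Gs} and \eqref{eq:sizes},
\[
\Ex[z^\top Ez]=\Big(1-\sum_tx_t^4\Big)\frac{\Tr(EG)}p+\tilde O(\zeta^{1/4})=\frac{\Tr(EG)}p+\tilde O(\zeta^{1/4}).
\]
On the other hand, $\Ex[z^\top Ez]\le\lmax(E,k)\,\Ex\|z\|^2\le\lmax(E,k)+\tilde O(\zeta^2)$. Choosing $a''$ large makes the total error at most $L^{-a}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}}

\noindent We may assume $\rho(E,k)=1$. The matrix $S-I$ need not have small restricted norm, so we replace it by a function of $E$ that does.

Let $\gamma(u)$ maximize $ug-\varphi(g)$ over $g\in(-1,L^b]$. Explicitly, $\gamma(u)=u/(1-u)$ if $u\le L^b/(1+L^b)$, and $\gamma(u)=L^b$ otherwise. This function is continuous and satisfies $|\gamma(u)-u|\le6L^bu^2$.

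In an eigenbasis of $E$, deleting the off-diagonal entries of $S-I$ preserves $\Tr(ES)$. By convexity of $\varphi$, it does not increase $\Tr\varphi(S-I)$. Maximizing over each diagonal entry, we get for all $\tau>0$
\begin{equation}\label{eq:lagrange}
\tau\Tr\big(E\gamma(\tau E)\big)-\Tr\varphi\big(\gamma(\tau E)\big)\ge\tau\Tr(ES)-2kL .
\end{equation}

Let $\tau_0=4L^{b+1}k/p$, and let $\tau$ be the largest number in $(0,\tau_0]$ with $\Tr\varphi(\gamma(\tau E))\le2kL$. Either this trace equals $2kL$, or $\tau=\tau_0$. In both cases \eqref{eq:lagrange} gives
\[
\Tr\big(E\gamma(\tau E)\big)/p\ge\Tr(ES)/p-L^{-b}/2 .
\]

Put $G=(1-6\theta)\gamma(\tau E)$. Then $I+G\succeq6\theta I$, and $\Tr\varphi(G)\le2(1-6\theta)kL$ by convexity. By Lemma~\ref{lem:norm}, for large $L$,
\[
\rho(G,k)\le\tau+6L^b\tau^2\rho(E^2,k)\le L^{3b+3}k/p .
\]
Lemma~\ref{lem:realize} with $a=3b+3$ now proves the theorem. \qed

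\section{Proofs of the Remaining Results}

\noindent{\bf Proof of Theorem~\ref{thm:haar}}

\noindent Let $\tau$ and $h=h(E,k)$ be as in \eqref{eq:h}. Since $S_E-I=\tau ES_E$, the equation $D(S_E)=kL$ reads
\[
\tau ph=2kL-\log\det(I-\tau E).
\]
The right side is at least $2kL$, because $\log\det(I-\tau E)\le-\tau\Tr E=0$.

Let $\xi\sim N(0,I)$ and $x=\xi/\|\xi\|$. The norm $\|\xi\|$ is independent of $x$ and $\Ex\|\xi\|^2=p$, so Jensen's inequality gives
\[
\Ex\,e^{\tau p\,x^\top Ex/2}\le\Ex\,e^{\tau\xi^\top E\xi/2}=\det(I-\tau E)^{-1/2}.
\]
By Markov's inequality,
\[
\Pr\big(x^\top Ex\ge(1+\theta)h\big)\le e^{-kL-\theta\tau ph/2}\le e^{-(1+\theta)kL}.
\]

For each support of size $k$, take a $1/(2L)$-net of its unit sphere. Together the nets have at most $(ep/k)^k(5L)^k\le e^{(1+\theta/2)kL}$ points. With probability at least $1-e^{-\theta kL/2}$, the quadratic form of $F$ is at most $(1+\theta)h$ at all of them. Moving to the nearest net point on the same support changes the form by at most $\rho(F,k)/L$. The same argument applies to $-E$. \qed

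\medskip
\noindent{\bf Proof of Theorem~\ref{thm:frob}}

\noindent The first inequality is immediate. The second is invariant under shifts, so assume $\Tr E=0$ and $\sigma>0$. We may also assume $\rho(E,k)\le4\sigma\sqrt{kL}$, since $\lmax(E,k)-\lmin(E,k)\ge\rho(E,k)$. Put $\tau=2\sqrt{kL}/(p\sigma)$. Lemma~\ref{lem:norm} gives $\|\tau E\|\le48L$.

Let $g(u)$ be the solution of $\varphi(g)=u^2/2$ that has the sign of $u$, and put $S_\pm=I+g(\pm\tau E)$. Then $D(S_\pm)=\tau^2\|E\|_F^2/4=kL$. For $u\ge0$ we have $g(u)\le u+u^2/2$, so $S_\pm\preceq L^3I$ for large $L$.

We claim that $g(u)-g(-u)\ge2u$ for $u>0$. Write $\lambda_\pm=1+g(\pm u)$. The defining equation gives $\lambda_+-\lambda_-=\log(\lambda_+/\lambda_-)$. Denoting this common value by $2w$, we find $\lambda_\pm=w(\coth w\pm1)$. Averaging the two equations $\varphi(\lambda_\pm-1)=u^2/2$ gives
\[
\frac{u^2}2=w\coth w-1+\log\frac{\sinh w}{w}\le\frac{w^2}3+\frac{w^2}6 .
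\]
Thus $w\ge u$, as claimed. It follows that
\[
\Tr\big(E(S_+-S_-)\big)/p\ge2\tau\|E\|_F^2/p=4\sigma\sqrt{kL}.
\]
Apply Theorem~\ref{thm:main} with $b=3$ to $(E,S_+)$ and to $(-E,S_-)$, and add the results:
\[
\lmax(E,k)-\lmin(E,k)\ge(4-24\theta-8L^{-3})\,\sigma\sqrt{kL}.
\]
This implies the stated bound. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:graph}}

\noindent A Seidel matrix has $\sigma^2=1-1/p$, so the first claim follows from Theorem~\ref{thm:frob}. For a uniformly random graph and a fixed unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top Ex|\ge y)\le2e^{-y^2/4}$. Take $y=2\sqrt{(1+\theta)kL}$ and use the nets from the proof of Theorem~\ref{thm:haar}. With probability $1-o(1)$, this gives $\rho(E,k)\le y/(1-1/L)$. \qed

\end{document}
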